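# Complete Solvability in Infinite Horizon Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask when one finite program, reading the forecast as needed, can deliver every decision of an exactly optimal policy for a discounted nonstationary problem with bounded rational data. Such a program exists for every Markov decision process and every zero-sum stochastic game with finite state and action sets and at most $W$ states in infinitely many periods, even if forecast horizons fail in every period. The program depends on the problem only through a list of at most $W-1$ integers. Without that list, the best guaranteed probability of deciding every period with only finitely many errors is exactly $1/W$. The program can fail to exist when the number of states tends to infinity at any computable rate. For staircase linear programs it always exists with one state variable, and can fail to exist with two.

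## 1 Introduction

A planner with no fixed end date has to make infinitely many decisions, each on the strength of a finite forecast. The usual justification for doing so is a *forecast horizon*, a date beyond which no data can upset the decision at hand. Lortz, Dolinskaya, Ghate and Smith [11] call a problem *well-posed* when its first decision has such a horizon. For a class of deterministic problems, they show that this happens exactly when optimal solutions coalesce, and they give an algorithm that then finds the decision. They point out that the step can be repeated to generate later decisions.

The repetition stops at the first decision that is not well-posed. Someone could supply that decision from outside, but even with two states a stochastic problem can be ill-posed in every period. The planner would then seem to need infinitely many facts about the unseen future. We show that finitely many are enough.

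Call a problem *completely solvable* if some finite program, given access to its forecast, produces all the decisions of an optimal policy. When the forecast is itself generated by a program, this says that a computable optimal policy exists. For discounted problems with bounded rational data we prove the following.

1. Every Markov decision process (MDP) or zero-sum stochastic game with finite state and action sets, and with at most $W$ states in infinitely many periods, is completely solvable. No uniqueness, reachability, ergodicity or monotonicity is assumed. For an MDP, the program only has to be told at most $W-1$ suitably chosen tied actions (Corollary 4.2).
2. There are $W$ fixed procedures such that, on each of these problems, one of them decides every period and errs only finitely often. Fewer than $W$ do not suffice, and the best success probability that a randomized procedure can guarantee is exactly $1/W$ (Corollary 4.2 and Theorem 4.3).
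3. For these MDPs, a single procedure finds the optimal actions of any finite number of periods with at most $W-1$ revisions. This bound is also exact.
4. For any computable sequence of state counts tending to infinity, some deterministic problem with those counts is not completely solvable (Theorem 4.4).
5. Staircase linear programs with bounded, extendable feasible sets are completely solvable when there is one state variable. With two, a computable instance can have no computable optimal solution (Theorems 5.1 and 5.2).

The program in the first result depends on the problem, so there is no conflict with the impossibility result of [11], which concerns procedures that must be right for a whole class of forecasts. The second result measures how much dependence is unavoidable. We make no claim about running times or the length of forecast read.

### 1.1 Related Work

Bean and Smith [1] obtain forecast horizons from uniqueness of the optimum. Stochastic versions and stopping rules appear in [5, 2], and the test in Algorithm 4.1 refines the idea, used in [2], of checking an action against a whole set of salvage values. Well-posed MDPs with monotone structure are solved in [7]. When optima are not unique, tie-breaking [15] gives convergence of decisions, and the simplex method of [8] gives convergence in value. Convergence alone does not tell the planner when a decision is final. To our knowledge, none of this literature shows that a finite-state nonstationary MDP with computable data has a computable optimal policy.

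Optimal decisions can be uncomputable when memory is unbounded; see Nachbar and Zame [13]. In the other direction, computably enumerable trees of bounded width have only computable branches, a fact that goes back to Trakhtenbrot [19]. From that tradition we borrow the device of building a maximal finite object into a program. Here its size is bounded by the dimension of the space of salvage values. The link between $W$ procedures and probability $1/W$ parallels Pitt's theorem on inductive inference [14].

Nonempty convex sets in finite dimension that can be effectively approximated from outside contain computable points [10]. Section 5 concerns infinite-dimensional solution sets. Its negative result combines a folding construction, in the spirit of Ben-Tal and Nemirovski [3], with the finite injury method of Friedberg and Muchnik [17].

### 1.2 Paper Outline

Section 2 gives the model. Section 3 introduces persistent lists and relates them to well-posedness. Section 4 contains the solution procedures and the matching lower bounds. Section 5 treats continuous states, Section 6 gives applications, and Section 7 concludes.

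## 2 Notation and Problem Statement

A *forecast* is a sequence $\phi=(\phi_1,\phi_2,\dots)$, and $\phi^n$ denotes its first $n$ terms. In period $n$ the system occupies a state $s\in S_n=\{0,\dots,w_n-1\}$. The planner selects an action $y$ and an opponent simultaneously selects an action $z$, from nonempty finite sets that may depend on $n$ and $s$. The planner pays $c_n(s,y,z)$, and the next state is $t\in S_{n+1}$ with probability $p_n(t\mid s,y,z)$. The term $\phi_n$ lists these sets and numbers.

Costs and probabilities are rational, costs are scaled so that $|c_n|<1$, and the discount factor $\alpha\in(0,1)$ is rational. The problem is an *MDP* if the opponent always has just one action. It is *deterministic* if, in addition, all probabilities are 0 or 1.

For $u\in\mathbb R^{S_{n+1}}$ let

$$
(T_nu)(s)=\min_{\pi}\max_z\sum_y\pi(y)\Big[c_n(s,y,z)+\alpha\sum_t p_n(t\mid s,y,z)u(t)\Big],\tag{1}
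$$

where $\pi$ ranges over mixed actions. By the standard contraction argument [16], the optimal values form the unique bounded solution of $V_n=T_nV_{n+1}$, and

$$
\|V_n-T_n\cdots T_{M-1}0\|_\infty\le\frac{\alpha^{M-n}}{1-\alpha}.\tag{2}
$$

A decision rule for period $n$ is *optimal* if it attains the minimum in (1), with $u=V_{n+1}$, in every state. A sequence of such rules is an optimal policy from every period and state.

A *procedure* is an algorithm that may request terms of the forecast. A run that halts has read only finitely many of them.

**Definition 2.1.** A problem is **completely solvable** if there is a procedure that, on each input $n$, returns an optimal decision rule for period $n$. For mixed rules, this means that it approximates one fixed optimal rule to any requested accuracy.

**Definition 2.2.** A procedure is **eventually optimal** for a problem if it halts on every input and its decision rules are optimal in all but finitely many periods.

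### 2.1 Key Assumptions

Throughout, a set or map is *semialgebraic* if it is described by a finite Boolean combination of polynomial inequalities with rational coefficients. We use two classical facts.

* Quantifiers over real variables can be eliminated effectively [18]. Thus closures and preimages of semialgebraic sets can be computed, and emptiness and inclusion can be decided.
* A nonempty semialgebraic set $X$ satisfies $\dim(\overline X\setminus X)<\dim X$ [6, Proposition 2.8.13]. Here $\dim\emptyset=-1$, and the dimension of a finite union is the largest dimension of its members.

Our procedures work with a sequence of vectors $h_n\in\mathbb R^{d_n}$ having three properties.

**Assumption 2.1.** *$h_n=F_n(h_{n+1})$, where $F_n$ is a semialgebraic map whose description can be computed from the forecast.*

**Assumption 2.2.** *From the forecast one can compute closed rational boxes $B_n(1)\supseteq B_n(2)\supseteq\cdots$ that contain $h_n$ and whose diameters tend to zero.*

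**Assumption 2.3.** *$d_n\le W-1$ for infinitely many $n$.*

In the model above, take the relative values $h_n=(V_n(s)-V_n(0))_{s\ge1}$, so that $d_n=w_n-1$. Adding a constant to $u$ adds a constant to $T_nu$ and does not change the minimizers in (1). This gives Assumption 2.1, and shows that the optimal rules of period $n$ depend only on $\phi_n$ and $h_{n+1}$. Assumption 2.2 follows from (2) by intersecting successive boxes. Assumption 2.3 says that $w_n\le W$ infinitely often.

A *question* is a pair $(n,A)$ with $A\subseteq\mathbb R^{d_n}$ semialgebraic. It asks whether $h_n\in A$. We fix a sequence of questions $(n_i,A_i)$, $i=1,2,\dots$, that can be generated from the forecast. The *standard questions* are the following, each of which concerns $h_{n+1}$.

* For an MDP: is action $y$ optimal in state $s$ of period $n$?
* For a game: does the lexicographically least optimal mixed action in state $s$ of period $n$ give $y$ probability at most $r$? Here $r$ is rational.

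Correct answers to all standard questions yield an optimal policy.

### 2.2 A Two-State Example

An optimal action of an MDP in period $n$ has *forecast horizon* $M\ge n$ if it is optimal for every MDP forecast that begins with $\phi^M$.

Let state 0 be absorbing. In state 1 the planner may either stay, or take an action that leads to each state with probability $1/2$. Let all costs be zero.

Now charge a small amount $\varepsilon$ in state 1 in a remote period $N$. By backward induction, $h_n$ has the sign of $\varepsilon$ for every $n\le N$. In every period before $N$, staying is therefore uniquely optimal if $\varepsilon<0$, and the other action is uniquely optimal if $\varepsilon>0$. So in the original problem neither action has a forecast horizon in any period. Complete solvability cannot be proved by listing finitely many ill-posed decisions and using forecast horizons for the rest.

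## 3 Well-Posedness and Persistent Lists

For a closed semialgebraic set $X$ and a semialgebraic set $A$, let

$$
\partial_AX=\overline{X\cap A}\ \cap\ \overline{X\setminus A}.
$$

This closed subset of $X$ consists of the points near which membership in $A$ remains in doubt, even for someone who knows that the point lies in $X$.

**Lemma 3.1.** *If $X\neq\emptyset$, then $\dim\partial_AX<\dim X$.*

*Proof.* Put $X_1=X\cap A$ and $X_2=X\setminus A$. A point of $\partial_AX$ lies in both closures but in only one of these sets. Hence $\partial_AX\subseteq(\overline{X_1}\setminus X_1)\cup(\overline{X_2}\setminus X_2)$. Each member of this union has dimension less than $\dim X$. $\square$

For $N\ge n_i$, let $A_i^N$ be the preimage of $A_i$ under $F_{n_i}\circ\cdots\circ F_{N-1}$. Question $i$ has the answer yes exactly when $h_N\in A_i^N$.

A *list* is a finite sequence $\sigma=(i_1,\dots,i_k)$ of question numbers. Put $n(\sigma)=\max_j n_{i_j}$, and for $N\ge n(\sigma)$ define

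$$
X_\sigma^N=\partial_{A_{i_k}^N}\cdots\partial_{A_{i_1}^N}\,\mathbb R^{d_N}.
$$

For the empty list, $n(\sigma)=1$ and $X_\sigma^N=\mathbb R^{d_N}$. We write $\sigma i$ for $\sigma$ followed by $i$.

**Definition 3.1.** A list $\sigma$ is **persistent** if $h_N\in X_\sigma^N$ for every $N\ge n(\sigma)$. The **degeneracy** $\delta(\phi)$ is the largest length of a persistent list.

**Lemma 3.2.** *Under Assumptions 2.1 and 2.3, $0\le\delta(\phi)\le W-1$.*

*Proof.* The empty list is persistent. If $\sigma$ is persistent and has length $k$, choose $N\ge n(\sigma)$ with $d_N\le W-1$. The set $X^N_\sigma$ is nonempty, so Lemma 3.1 gives $0\le\dim X_\sigma^N\le W-1-k$. $\square$

Degeneracy zero is the case covered by forecast horizons.

**Theorem 3.3.** *Consider an MDP with its standard questions. Every entry of a persistent list names an optimal action that has no forecast horizon. Moreover, $\delta(\phi)=0$ if and only if every optimal action, in every period and state, has a forecast horizon.*

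*Proof.* The maps $F_n$ are continuous and the sets $A_i^N$ are closed. We claim that action $i$ has a forecast horizon if and only if $h_N$ is interior to $A_i^N$ for some $N$. By continuity, the latter then holds for all larger $N$.

If $h_N$ is interior, (2) shows that every forecast agreeing with $\phi$ for long enough has its period $N$ relative values in $A_i^N$. Conversely, let $M$ be a forecast horizon and take $N>M$. Adding small rational amounts, depending only on the state, to the costs of period $N$ leaves $A_i^N$ unchanged and moves $h_N$ over a dense subset of a neighborhood. This subset lies in the closed set $A_i^N$, which proves the claim.

If $i$ occurs in a persistent list, then $h_N$ is a boundary point of $A_i^N$ for all large $N$. So action $i$ is optimal and has no forecast horizon. Conversely, such an action forms a persistent list of length one. $\square$

In a deterministic problem, only optimal paths matter under a small change of the salvage values $V_N$. The interior condition then says that every period $N$ state optimally reachable from the current state is optimally reachable through the given action. This is the finite horizon form of the coalescence condition in [11].

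## 4 Solution Procedure

### 4.1 Algorithms

A persistent list confines $h_N$ to the set $X^N_\sigma$ at every horizon. The first algorithm tests a question only against salvage values in that set.

**Algorithm 4.1.** *A list $\sigma$ is fixed, and the input is a question number $i$. For $m=1,2,\dots$, carry out stage $m$, which consists of the following steps for each $N$ with $n(\sigma i)\le N\le m$.*

1. *Compute $D=B_N(m)\cap X_\sigma^N$.*
2. *If $D\subseteq A_i^N$, answer yes and stop. If $D\cap A_i^N=\emptyset$, answer no and stop.*

The second algorithm is given only the length of the list. Say that $\sigma$ is *refuted at stage $m$* if $B_N(m)\cap X_\sigma^N=\emptyset$ for some $N$ with $n(\sigma)\le N\le m$.

**Algorithm 4.2.** *An integer $k\ge0$ is fixed, together with an effective enumeration $\sigma_1,\sigma_2,\dots$ of the lists of length $k$, with repetitions allowed. On input $i$, do the following for $m=i,i+1,\dots$.*

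1. *Find the first of $\sigma_1,\dots,\sigma_m$ that is not refuted at stage $m$.*
2. *If there is one, carry out stage $m$ of Algorithm 4.1 with that list, stopping if it gives an answer.*

**Theorem 4.1.** *Suppose that Assumptions 2.1–2.3 hold.*

*(a) For some list $\sigma$ of length at most $W-1$, Algorithm 4.1 answers every question correctly. Any persistent list of length $\delta(\phi)$ will do.*

*(b) Algorithm 4.2 with $k=\delta(\phi)$ answers every question, and only finitely many answers are wrong.*

*(c) There is a procedure, depending only on $W$, which takes any finite set of questions and announces answers to all of them. It revises its announcement at most $W-1$ times, and the last announcement is correct.*

*Proof.* (a) Let $\sigma$ be persistent of length $\delta(\phi)$. Every set $D$ examined by the algorithm contains $h_N$, so any answer is correct.

The list $\sigma i$ is too long to be persistent. Hence for some $N\ge n(\sigma i)$,

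$$
h_N\notin\overline{X_\sigma^N\cap A_i^N}\quad\text{or}\quad h_N\notin\overline{X_\sigma^N\setminus A_i^N}.
$$

For all large $m$ the box $B_N(m)$ misses the corresponding set. Thus every sufficiently late stage gives an answer.

(b) A persistent list is never refuted. Any other list is refuted at all late stages, because the sets $X^N_\sigma$ are closed and the boxes shrink to $h_N$. Let $\sigma_j$ be the first persistent list in the enumeration. There is an $m_0$, independent of the input, such that step 1 selects $\sigma_j$ whenever $m\ge m_0$.

By the proof of (a), the algorithm halts on every input. On inputs $i\ge m_0$ it uses only $\sigma_j$, so its answers are correct.

(c) Let $I$ be the set of questions. Find $N\ge\max_{i\in I}n_i$ with $d_N\le W-1$, and define nested closed sets by

$$
Y_0=\mathbb R^{d_N},\qquad Y_{j+1}=\bigcup_{i\in I}\partial_{A_i^N}Y_j .
$$

Lemma 3.1 gives $Y_W=\emptyset$. For $m=1,2,\dots$, let $j(m)$ be the largest $j$ such that $B_N(m)$ meets $Y_j$. If all points of $B_N(m)\cap Y_{j(m)}$ give the same answers, announce those answers.

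The boxes are nested. Therefore $j(m)$ is nonincreasing, and announcements made at the same value of $j(m)$ agree. This allows at most $W-1$ revisions.

Let $j^*$ be the largest index with $h_N\in Y_{j^*}$. Eventually $j(m)=j^*$. Since $h_N\notin Y_{j^*+1}$, the answers are constant on a neighborhood of $h_N$ in $Y_{j^*}$. The correct answers are therefore announced for all large $m$. $\square$

Applying the theorem to the standard questions gives the main result.

**Corollary 4.2.** *Consider the MDPs and zero-sum stochastic games of Section 2 that have at most $W$ states in infinitely many periods.*

1. *Each is completely solvable. If its forecast is computable, it has a computable optimal policy.*
2. *On each, one of the $W$ procedures given by Algorithm 4.2 with $k=0,\dots,W-1$ is eventually optimal. Choosing $k$ uniformly at random succeeds with probability at least $1/W$.*
3. *For MDPs, one procedure finds all optimal actions of the first $n$ periods with at most $W-1$ revisions, whatever the value of $n$.*

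### 4.2 Sharpness

The lower bounds use one family of deterministic problems. State 0 is absorbing and costs nothing. We call each other state $j$ a *lane*. In a given period a lane is treated in one of three ways.

* **Open.** There are two free actions: *leave* for state 0, or *stay* in state $j$.
* **Carry.** The only action is to remain in state $j$, at no cost.
* **Close with sign $\varepsilon=\pm1$.** The only action leads to state 0 and costs $\varepsilon/2$.

Suppose a lane is opened in period $n$, carried, and then closed with sign $\varepsilon$. Its unique optimal action in period $n$ is to leave if $\varepsilon=1$ and to stay if $\varepsilon=-1$. A closed lane is reopened in the next period. We may assume that procedures return pure actions, since an approximate mixed action can be rounded to its more likely choice.

**Theorem 4.3.** *Consider deterministic problems with $W$ states in each period.*

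*(a) For every randomized procedure there is a problem on which it is eventually optimal with probability at most $1/W$. In particular, no set of fewer than $W$ procedures contains an eventually optimal one for every problem.*

*(b) A procedure that always settles on an optimal rule for period 1 makes at least $W-1$ revisions on some problem.*

*Proof.* (a) Let $\omega$ be the random seed of the procedure and $\mu$ its law. We build a forecast from independent fair signs $\varepsilon_{j,N}$, also independent of $\omega$.

Let $E(n,N)$ be the set of seeds for which the procedure halts on all inputs $1,\dots,n$ while reading only $\phi^{N-1}$. Put $E(n)=\bigcup_NE(n,N)$. Open all lanes in period 1. If lane $j$ was last opened in period $n$, carry it until the first $N>n$ for which

$$
\mu(E(n,N))>j/W,
$$

and close it in period $N$ with sign $\varepsilon_{j,N}$. If there is no such $N$, carry it forever. This defines $\phi_N$ from $\phi^{N-1}$ and the new signs. Call the seeds in $E(n,N)$ *early* for this closing, and let $H$ be the set of seeds that are early infinitely often.

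First fix a seed. Whether it is early for a closing, and the action it has then chosen, are determined before the sign of that closing is drawn. That action is wrong with conditional probability $1/2$. By the conditional Borel–Cantelli lemma, applied to each lane, almost surely the seed either lies outside $H$ or errs infinitely often. By Fubini's theorem we can fix the signs so that $\mu$-almost every seed in $H$ errs infinitely often.

Let $j$ be the lowest lane that is opened in some period $n_0$ and never closed again. If there is none, put $j=W$ and $n_0=1$. In either case $\mu(E(n_0))\le j/W$, and every successful seed lies in $E(n_0)$. This settles the case $j=1$.

If $j>1$, lane $j-1$ has infinitely many pairs $(n_t,N_t)$ of opening and closing periods. The set $L=\limsup_tE(n_t,N_t)$ has measure at least $(j-1)/W$ and is contained in $H\cap E(n_0)$. The success probability is therefore at most

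$$
\mu(E(n_0)\setminus L)\le 1/W.
$$

The last assertion of (a) follows by choosing uniformly among the given procedures.

(b) Open all lanes in period 1 and carry them. The procedure must make an announcement. Close lane 1 in a period it has not yet read, with the sign that makes the announcement wrong. A revision must follow. Then close lane 2 in the same way against the new announcement, and continue through lane $W-1$. $\square$

The bound on the number of states cannot be relaxed either.

**Theorem 4.4.** *Let $(w_n)$ be a computable sequence of positive integers. Every problem with these state counts is completely solvable if and only if $w_n$ does not tend to infinity. If $w_n\to\infty$, there is a deterministic counterexample with a computable forecast.*

*Proof.* Corollary 4.2 gives one direction. Suppose $w_n\to\infty$, and enumerate all programs as $\Pi_1,\Pi_2,\dots$. In period $N$, treat each lane $j<w_N$ by the first of these rules that applies.

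1. If $j\ge w_{N+1}$, send it to state 0 at no cost and cancel any pending opening.
2. If it has no pending opening, open it.
3. If its pending opening was in period $n$, run $\Pi_j$ on input $n$ for $N$ steps. If this yields a decision rule, close the lane with the sign that makes the rule wrong. Otherwise carry it.

The forecast is computable. Each lane eventually exists in every period, and rule 1 applies to it only finitely often. After that, an opening of lane $j$ either gets no answer from $\Pi_j$ or gets a wrong one. So no program computes an optimal policy. Access to a computable forecast adds no power to a program. $\square$

The same failure occurs for MDPs when optimality is required only from one initial state. Mix each transition in equal parts with the uniform distribution on the next state set. The optimal actions are then those of the deterministic problem with discount factor $\alpha/2$, and every state after period 1 has positive probability under every policy.

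## 5 Continuous States

We now let the state be a vector $x_n\in\mathbb R^d$. Starting from a given rational $x_1$, the problem is

$$
\text{minimize }\sum_{n\ge1}\alpha^{n-1}c_n(x_n,x_{n+1})\quad\text{subject to }(x_n,x_{n+1})\in P_n,\quad n\ge1.\tag{3}
$$

Each $P_n$ is a rational polytope. Each $c_n$ is a maximum of finitely many rational affine functions, with $|c_n|\le1$ on $P_n$. Every reachable state is assumed to have a successor. Thus (3) is a staircase linear program with $d$ state variables. Its optimal set $K$ is nonempty, convex and compact in the product topology.

The problem is *completely solvable* if a procedure approximates each state of one fixed optimal solution to any requested accuracy. Salvage values are now functions, so Theorem 4.1 does not apply.

### 5.1 One State Variable

**Theorem 5.1.** *Every problem (3) with $d=1$ is completely solvable.*

*Proof.* Let $R_N$ be the interval of states reachable in period $N$. For $x\in R_N$, let $O_N(x)$ be the set of cheapest paths $(x_1,\dots,x_N)$ ending at $x$. The solution set of a linear program is Lipschitz in the right-hand side, in Hausdorff distance, wherever it is nonempty [12]. So $O_N$ is Lipschitz on $R_N$.

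Let $K_N$ be the interval of period $N$ states of optimal solutions. By the principle of optimality, the initial segments of optimal solutions are exactly the members of $O_N(x)$ with $x\in K_N$.

We can compute nested rational intervals $K_N(m)\subseteq R_N$ with intersection $K_N$. To do so, put $M=N+m$ and take the period $N$ states of those paths $(x_1,\dots,x_M)$ whose cost is within $2\alpha^{M-1}/(1-\alpha)$ of the least possible. Then intersect with the earlier intervals. The tail bound shows that these intervals contain $K_N$, and compactness shows that their intersection is no larger.

For $n<N$, let $[l_{n,N}(x),u_{n,N}(x)]$ be the set of period $n$ states of paths in $O_N(x)$. Its endpoints are continuous, rational, piecewise linear functions of $x$, and they can be computed. Since $K$ is convex, $l_{n,N}$ is convex and $u_{n,N}$ is concave on $K_N$. Put

$$
a_{n,N}=\min_{K_N}u_{n,N},\qquad b_{n,N}=\max_{K_N}l_{n,N}.
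$$

A cheapest path to a point of $K_{N+1}$ passes through some $y\in K_N$, and its initial segment can be replaced by any member of $O_N(y)$. Hence $a_{n,N}$ is nondecreasing in $N$ and $b_{n,N}$ is nonincreasing. Call their limits $a_n$ and $b_n$.

*Case 1: $a_n<b_n$ for some $n$.* Build $n$ and a rational $t\in(a_n,b_n)$ into the procedure.

Let $N>n$. At one endpoint of $K_N$ we have $u_{n,N}<t$, and at the other we have $u_{n,N}\ge l_{n,N}>t$. By concavity, the equation $u_{n,N}(x)=t$ has exactly one solution $\xi_N$ in $K_N$, and it is interior. It is therefore among the finitely many isolated solutions in $R_N$, all of which are rational. We find it by discarding those outside $K_N(m)$, for increasing $m$, until one remains.

Take a path in $O_{N+1}(\xi_{N+1})$ whose period $n$ state is $t$, and let $y\in K_N$ be its period $N$ state. Then $u_{n,N}(y)\ge t$. Replacing the initial segment shows that $u_{n,N}(y)\le u_{n,N+1}(\xi_{N+1})=t$. Hence $y=\xi_N$.

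It follows that any member of $O_N(\xi_N)$, followed by $\xi_{N+1}$, belongs to $O_{N+1}(\xi_{N+1})$. Start with a rational member of $O_{n+1}(\xi_{n+1})$ and append $\xi_{n+2},\xi_{n+3},\dots$. Every initial segment of this path begins an optimal solution. Since $K$ is closed, the path is optimal.

*Case 2: $b_n\le a_n$ for all $n$.* Given $n$ and $\eta>0$, a search finds $N>n$ and $m$ such that

$$
t:=\max_{K_N(m)}l_{n,N}\le\min_{K_N(m)}u_{n,N}+\eta .
$$

Every $x\in K_N$ then has a path in $O_N(x)$ whose period $n$ state is within $\eta$ of $t$.

Put $n_1=1$. Given $n_k$, use quantifier elimination to find a rational $\eta_k>0$ such that moving $x$ by at most $\eta_k$ moves $O_{n_k}(x)$ by at most $2^{-k}$, in Hausdorff distance for the maximum norm. Run the search with $n_k$ and $\eta_k$, and call its results $n_{k+1}=N$ and $t_k=t$. In particular, $t_k$ is within $\eta_k$ of $K_{n_k}$.

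We construct rational paths $p^k\in O_{n_k}(t_k)$, beginning with $p^1=(x_1)$. Given $p^k$, choose $y\in K_{n_{k+1}}$ within $\eta_{k+1}$ of $t_{k+1}$. Some cheapest path to $y$ passes within $\eta_k$ of $t_k$ in period $n_k$. Replace its initial segment by a cheapest one within $2^{-k}$ of $p^k$. Then move its endpoint to $t_{k+1}$, changing the path by at most $2^{-k-1}$.

Thus $O_{n_{k+1}}(t_{k+1})$ contains a path whose first $n_k$ states are within $2^{1-k}$ of $p^k$. Linear programming finds a rational such path $p^{k+1}$. The paths converge at a known rate, and $p^k$ is within $2^{-k}$ of an initial segment of an optimal solution. Their limit is optimal. $\square$

### 5.2 Two State Variables

**Theorem 5.2.** *There is a problem (3) with $d=2$, stationary constraints and computable costs that has no computable optimal solution.*

*Proof.* Write $x=(s,r)$ and start at $(1,1)$. In every period the constraints are $(s,r)\in[-1,1]\times[0,1]$ and

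$$
|s'|\le\frac{s+2}{3},\qquad r'=\frac{r+4s+4}{9}.\tag{4}
$$

They preserve the rectangle and the inequality $r\ge s^2$.

Each sequence of signs $\tau_n=\pm1$ defines a feasible *signed path* by $s_{n+1}=\tau_n(s_n+2)/3$. Along it, $r_n=s_n^2$ and $\tau_ns_{n+1}\in[1/3,1]$.

For $a\in[-1,1]$ consider the affine function

$$
q_a(s,r)=r-2as+a^2 .
$$

It is at least $(s-a)^2$ at every reachable state. If $a'=\tau(a+2)/3$ with $\tau=\pm1$, then (4) gives

$$
q_{a'}(s',r')\ \ge\ \frac{r+4s+4-2(a+2)(s+2)+(a+2)^2}{9}=\frac{q_a(s,r)}{9},\tag{5}
$$

with equality when $s'=\tau(s+2)/3$.

*Penalties.* Given $n<N$ and signs $\tau_n,\dots,\tau_{N-1}$, put $a_{n+1}=2\tau_n/3$ and $a_{k+1}=\tau_k(a_k+2)/3$ for $n<k<N$. Define a period $N$ cost

$$
\tfrac14\max\{0,\ q_{a_N}(x_N)-9^{-(N-n)}\},\tag{6}
$$

which takes values in $[0,1]$. It has two properties.

(i) Every signed path with the given signs in positions $n,\dots,N-1$ pays nothing, whatever its earlier signs. Indeed, $q_{a_{n+1}}(x_{n+1})=(s_{n+1}-2\tau_n/3)^2\le1/9$, and equality holds in (5) at each subsequent step.

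(ii) Every feasible path that pays nothing has $\tau_ns_{n+1}\ge1/3$. Indeed, (5) gives $(s_{n+1}-2\tau_n/3)^2\le q_{a_{n+1}}(x_{n+1})\le1/9$.

A remote cost can thus force the sign of one decision while leaving all earlier signs free.

*The forecast.* Enumerate all programs as $\Pi_1,\Pi_2,\dots$. We ensure that none of them returns, for every $n$, a rational number within $1/4$ of the state $s_n$ of a fixed optimal solution.

During the construction some signs are permanently assigned, and some programs are declared *defeated*. Some undefeated programs hold a *marker*, which is a position whose sign is unassigned. Initially there are no assignments or markers. Stage $N=1,2,\dots$ has three steps.

1. Look for the least $j$ such that $\Pi_j$ holds a marker $n$ and returns a rational number $v$ on input $n+1$ within $N$ steps. If there is none, put $c_N=0$ and go to step 3.
2. Assign $\tau_n=-1$ if $v\ge0$, and $\tau_n=1$ otherwise. Assign $+1$ to every unassigned position strictly between $n$ and $N$. Let $c_N$ be the penalty (6) for the signs now in positions $n,\dots,N-1$. Declare $\Pi_j$ defeated, and remove the markers of all programs numbered $j$ or higher.
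3. Give marker $N$ to the first program that is neither defeated nor marked.

The marked programs always form an initial segment of the undefeated ones, and their markers increase with their numbers. Hence step 2 never assigns a sign to a surviving marker. The costs are computable.

By (i), any signed path extending all the assignments has total cost zero. So no optimal solution pays a penalty. By (ii), each defeated program has returned an estimate that is wrong by at least $1/3$ for every optimal solution.

Finally, suppose $\Pi_j$ is never defeated. Each earlier program is defeated at most once, so $\Pi_j$ eventually holds a permanent marker $n$. It never returns a rational number on input $n+1$, since otherwise step 1 would eventually select it. Thus every program fails. $\square$

## 6 Applications

### 6.1 Production Planning and Equipment Replacement

In the production planning model of [11], inventory can be confined to $\{0,\dots,L\bar d\}$, where $\bar d$ bounds demand and $L$ bounds the time for which stock is held. In the replacement model, the remaining lifetime lies in $\{0,\dots,R\}$. With bounded rational costs and a rational discount factor, Corollary 4.2 applies with $W=L\bar d+1$ and $W=R+1$.

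Both models are therefore completely solvable whether or not they are coalescent. The conclusion survives random demand, random failures or an adversary, provided that the bound on the states and the conditions of Section 2 are kept.

For a divisible product with finite capacities and convex piecewise linear costs, Theorem 5.1 applies whenever the problem meets the conditions of (3).

### 6.2 Solvency Games

The index in Assumptions 2.1–2.3 need not be time. In a solvency game [4], an investor with an integer fortune repeatedly chooses one of finitely many actions. Each action gives a gain drawn from a rational distribution on $\{-b,\dots,b\}$, where $b\ge1$. The aim is to minimize the probability that the fortune ever becomes nonpositive. Periodic and aperiodic optimal strategies for these games are studied in [9].

**Corollary 6.1.** *Every solvency game has a computable optimal stationary strategy.*

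*Proof.* If some action never loses, it is optimal to use it always. Assume therefore that every action can lose.

If all mean gains are nonpositive, the fortune stopped at ruin is an integer supermartingale bounded below. It is eventually constant, which forces ruin. Every strategy is then optimal.

Otherwise some action has a gain $G$ with positive mean. Choose a rational $\theta\in(0,1)$ with $E\theta^G\le1$. Using this action always shows that the least ruin probability satisfies $\rho(x)\le\theta^x$. Also,

$$
\rho(x)=\min_y E_y\,\rho(x+G)\quad(x\ge1),\qquad \rho(x)=1\quad(x\le0).\tag{7}
$$

Put $h_n=(\rho(n+1),\dots,\rho(n+b))$. Under every strategy, the fortune leaves $\{1,\dots,n\}$ within $n$ steps with probability bounded away from zero. Hence the equations (7) for $x=1,\dots,n$ have a unique solution for each vector substituted for $h_n$. That solution is a semialgebraic function of the vector and is nonexpansive in the maximum norm.

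This gives Assumption 2.1. It also shows that $h_n$ is within $\theta^N$ of $F_n\cdots F_{N-1}(0)$, which gives Assumption 2.2. Assumption 2.3 holds with $W=b+1$.

Whether an action attains the minimum in (7) at fortune $n$ is a question about $h_n$. By Theorem 4.1(a), one program selects such an action at every fortune. Under the resulting strategy, $\rho$ of the stopped fortune is a bounded martingale. The ruin probability from $x$ is therefore at most $\rho(x)$. $\square$

As in Corollary 4.2, this proves that the program exists. It does not compute the program from the description of the game.

## 7 Conclusion

Forecast horizons describe the problems of degeneracy zero. With at most $W$ states in infinitely many periods, degeneracy is at most $W-1$, however many decisions are ill-posed. A list of that length lets one program find every optimal decision, and knowing only its length leaves finitely many errors.

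For discounted problems with bounded rational data, we have located the limit of this phenomenon in two directions. With finite state sets of computable size, complete solvability is guaranteed exactly when the sizes do not tend to infinity. For the linear programs (3), it is guaranteed with one state variable and fails with two.
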